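# Tied ratios force Ω(nm) iterations of the ratio-labeling method for biobjective shortest paths, and Ω(nm) pivots of Dantzig's rule.

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio-labeling algorithm of Sedeño-Noda and Raith computes the $N$ extreme supported non-dominated points of the one-to-all biobjective shortest path problem. Its published running time is $O(N(m+n\log n))$ for $n$ nodes and $m$ arcs. We show that this bound is false when ratios tie. For every density we construct acyclic networks with $N\le 2n$ and integer costs of $O(m)$ bits on which the algorithm makes $\Omega(nm)$ iterations and $\Omega(m^2)$ arc scans. For $N=O(n)$ this number of iterations is the worst possible up to a factor $O(\log n)$. On the same networks the shortest path simplex method with Dantzig's rule makes $\Omega(nm)$ pivots from a suitable initial tree. This improves the $\Omega(n^2)$ lower bound of Hansen, Kaplan and Zwick and is within $O(\log n)$ of their upper bound. For non-negative costs, a different tie-breaking rule restores the published running time.

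**Keywords** Biobjective path problems; Label-setting algorithm; Degeneracy; Dantzig's pivoting rule; Lower bounds.

## 1. Introduction

In the *biobjective shortest path* (BSP) problem every arc has two costs, $c^1$ and $c^2$. The extreme supported non-dominated points of a node are the cost vectors of paths to it that minimize $c^1+\theta c^2$ throughout some open interval of values $\theta>0$. Their number can be $n^{\Omega(\log n)}$, as Carstensen showed, even in planar networks [1]. Running times are therefore stated in terms of the number $N$ of these points, summed over all nodes.

Two kinds of methods follow the optimal paths as $\theta$ grows. Parametric simplex methods [2, 3, 4] maintain a tree and update a whole subtree at each pivot; see [5] for a survey. The *ratio-labeling* algorithm (RLBSP) of Sedeño-Noda and Raith [6] updates one node at a time, in order of the ratio $\theta$ at which its label stops being optimal. Theorem 2 of [6] states a running time of $O(N(m+n\log n))$, and later work [7] uses this bound. The proof allows at most $n-1$ iterations for each value of the ratio.

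Among arcs of equal ratio, RLBSP prefers the most negative reduced cost. This is Dantzig's rule, and it does not make labels permanent. For the shortest path simplex method with Dantzig's rule, Orlin [8] proved a bound of $O(n^2m\log n)$ pivots. Hansen, Kaplan and Zwick [9] improved it to $O(nm\log n)$ and gave examples with $\Omega(n^2)$ pivots, which is the best lower bound we know of. A quadratic number of iterations is still compatible with the bound in [6]. To break that bound we need labels that change far more than $n$ times.

Here we construct networks in which $\Omega(n)$ labels change $\Omega(m)$ times each, although no node has more than two extreme supported points. On dense networks RLBSP then takes $\Omega(n^4)$ time, where the published bound gives $O(n^3)$, and the simplex method makes $\Omega(n^3)$ pivots. The lower bounds hold however the remaining ties are broken. They concern running time only, and the points computed by RLBSP are not in question.

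The construction sends waves of label changes through the network. A path can hold one pending wave per node. We instead store waves in the arcs of dense bipartite graphs, and use the waves of one stage to choose which arcs are read in the next. Each stage doubles the number of waves. Making a pivoting rule carry out a computation is an idea known from [10, 11], which treat more general problems where the rule takes exponential time.

We also prove nearly matching upper bounds for RLBSP, using the arc-elimination idea of [9]. They show that large costs, such as our $O(m)$-bit ones, are needed: for integer costs of absolute value at most $C$, the published bound holds up to a factor $O(\log(nC))$.

Section 2 recalls the problem and the algorithm. Section 3 expresses tied ratios as a process with a single cost. Section 4 gives the construction and the lower bound. Section 5 contains the upper bounds and the modified rule, and Section 6 concludes.

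## 2. The biobjective shortest path problem and the ratio-labeling algorithm.

Let $G=(V,A)$ be a directed network with $n$ nodes, $m$ arcs, origin $s$ and real costs $c_{ij}=(c^1_{ij},c^2_{ij})$. As in [6], arithmetic operations take unit time and we make the following assumption.

**Assumption 1.** Every node is reachable from $s$, and neither cost has a negative cycle.

Let $N_i$ be the number of extreme supported non-dominated points of the $s$-$i$ paths. Put $N=\sum_i N_i$ and $N_{\max}=\max_i N_i$.

RLBSP keeps a label $d_i=(d^1_i,d^2_i)$ and a predecessor for each node. It starts from a tree that is lexicographically optimal for $(c^1,c^2)$. The reduced costs are $\bar c_{ij}=c_{ij}+d_i-d_j$. An iteration chooses an arc
$$(x,y)\in\arg\operatorname{lex\,min}\left\{\left(-\bar c^1_{ij}/\bar c^2_{ij},\ \bar c^2_{ij}\right):\ \bar c^2_{ij}<0\right\}\tag{1}$$
by extracting $y$ from a heap. The first component in (1) is the *ratio* of the arc. The iteration sets $d_y=d_x+c_{xy}$, makes $x$ the predecessor of $y$, and scans all arcs entering and leaving $y$. Both the one-to-one and the one-to-all version continue until no arc has $\bar c^2_{ij}<0$.

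The chosen ratios never decrease [6, Section 3]. Call the iterations with a common ratio $\theta$ a *block*. During a block the values $d^1_i+\theta d^2_i$ do not change, and they are the shortest distances for the cost $c^1+\theta c^2$. The set of *tight* arcs, those with $\bar c^1_{ij}+\theta\bar c^2_{ij}=0$, is therefore fixed. Rule (1) picks a tight arc with the most negative $\bar c^2_{ij}$.

Between blocks, all predecessor arcs have zero reduced costs, and each label is optimal on an open interval of values of $\theta$. Hence node $i$ is extracted in exactly $N_i-1$ blocks. The question is how often it can be extracted within one block.

### 2.1 An example.

Take five nodes with $s=1$. Arcs $(1,2),(1,3),(1,4),(1,5)$ have costs $(4,1),(4,3),(3,6),(1,10)$. Arcs $(2,3),(3,4),(4,5)$ have costs $(1,1)$. The initial tree consists of the arcs leaving $s$. Table 1 shows six iterations with ratio 1, which is more than $n-1$.

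Table 1. Execution of RLBSP on the example.

| iteration | arc | $\bar c$ | $d_3$ | $d_4$ | $d_5$ |
|---|---|---|---|---|---|
| 0 | | | (4,3) | (3,6) | (1,10) |
| 1 | (4,5) | (3,−3) | (4,3) | (3,6) | **(4,7)** |
| 2 | (3,4) | (2,−2) | (4,3) | **(5,4)** | (4,7) |
| 3 | (4,5) | (2,−2) | (4,3) | (5,4) | **(6,5)** |
| 4 | (2,3) | (1,−1) | **(5,2)** | (5,4) | (6,5) |
| 5 | (3,4) | (1,−1) | (5,2) | **(6,3)** | (6,5) |
| 6 | (4,5) | (1,−1) | (5,2) | (6,3) | **(7,4)** |

This locates the gap in the proof of [6, Theorem 2]. It does not yet contradict the theorem, since longer examples of this form extract each node fewer than $n$ times.

## 3. Tied ratios as a greatest-gain process.

**Definition 1.** A *system* is an acyclic network with non-negative integer arc weights $w$ and a root that has an arc to every other node. The root has label 0. Initially every other node $v$ has the root as its predecessor, and its label $\ell(v)$ is the weight of the arc from the root. The *gain* of an arc $(z,v)$ is $\ell(v)-\ell(z)-w(z,v)$.

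**Definition 2.** A *step* chooses an arc $(z,v)$ of greatest gain, provided this gain is positive, and makes $z$ the predecessor of $v$. We call $v$ the *head* of the step. Under the *node rule* the gain is subtracted from $\ell(v)$. Under the *tree rule* it is also subtracted from the labels of all other descendants of $v$ in the predecessor tree, which are said to be *dragged*. A *run* is a maximal sequence of steps under one of the two rules. A moment between steps is *$\gamma$-calm* if no gain exceeds $\gamma$.

Everything below holds for every run under either rule. Arcs leaving the root never have positive gain, so we ignore them and specify initial labels instead. We use three facts.

**(A)** A label changed by a step becomes the label of its predecessor plus the weight of the predecessor arc. Labels are thus non-negative, and a step of gain $\gamma$ cannot change a label smaller than $\gamma$.

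**(B)** Let $Q$ be a set of non-root nodes. Suppose the initial labels in $Q$ are at least $\lambda$, and so are the current labels of all nodes outside $Q$ with an arc into $Q$. Then the current labels in $Q$ are at least $\lambda$. This follows from (A) by induction, since labels never increase.

**(C)** Suppose a system is *extended* by new nodes and by arcs entering new nodes. In any run of the extension, the steps with an old head form a run of the old system. If the latter passes through a $\gamma$-calm state, then the extension has a $\gamma$-calm moment with the old nodes in that state. Indeed, take the moment just before the next step with an old head, or the end of the run.

**Lemma 1.** *For every system there is an acyclic BSP instance with one more node, positive integer costs and $N_{\max}\le2$, with the following properties.*

- *After some initial iterations, RLBSP performs a run under the node rule.*
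- *After some initial pivots, the simplex method with Dantzig's rule for $c^2$, started from the same tree as RLBSP, performs a run under the tree rule.*

*The costs are polynomially bounded in the size and the largest weight of the system.*

**Proof.** Number the nodes $1,\dots,\nu$ topologically, so that the root is node 1, and let $K$ exceed every weight. Add the origin $s=0$, an arc $(0,1)$ of weight 0, and arcs $(0,j)$ of weight $jK$ for $j\ge2$. Set
$$c^1_{ij}=(\nu+1)K(j-i)-w(i,j),\qquad c^2_{ij}=(j-i)+w(i,j).$$
An $s$-$j$ path of weight $w$ has costs $((\nu+1)Kj-w,\ j+w)$. These points are collinear, so $N_j\le2$. The arc $(0,j)$ is the unique heaviest $s$-$j$ path, so the initial tree consists of the arcs leaving $s$.

With $\ell(j)=d^2_j-j$, the gain of an arc equals $\bar c^1_{ij}=-\bar c^2_{ij}$. All ratios are 1, and both (1) and Dantzig's rule choose an arc of greatest gain.

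The first choices are $(1,\nu),(1,\nu-1),\dots,(1,2)$. To see this, let $j\ge2$ be the largest node not yet updated. Arc $(1,j)$ has gain greater than $(j-1)K$. Other arcs into $j$ have gain at most $(j-2)K$. Arcs into smaller nodes have gain at most $(j-1)K$, and arcs into larger nodes have gain less than $K$.

After these choices the system is in its initial state, and no arc leaving $s$ has positive gain again. □

## 4. A network whose labels change once per arc.

Fix an integer $H\ge1$. We build a system with $O(2^{H/2})$ nodes and $O(2^H)$ arcs in which certain labels change at least $2^H$ times.

### 4.1 Scales, wires and drivers.

List the non-empty binary strings of length at most $H$ lexicographically, each string before its extensions. Give each string $a$ two *units* $U_a$ and $u_a$. Choose them so that, along the list, the sequence $U,u,U,u,\dots$ decreases by a factor $10^4$ at every term and ends with 1. The largest unit is $U_0$.

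Let $\eta_a=227U_b$, where $b$ is the first string after $a$ that does not extend $a$. Put $\eta_a=0$ if there is no such $b$ or if $a$ is empty. Whenever the terms are defined,
$$\eta_{a0}=227U_{a1},\qquad \eta_{a1}=\eta_a,\qquad \eta_a\le u_a/4.\tag{2}$$

For $1\le h\le H$, the set $X_h$ of *wires* consists of a wire called *top* and, for each $i=1,\dots,8$, the following wires, which are said to *serve layer $i$*:

- a *carrier* $\kappa_i$;
- *address wires* $(i,t,j,\beta)$, with type $t\in\{\text{row},\text{column},\text{gate}\}$, index $1\le j\le h$ and bit $\beta\in\{0,1\}$.

Relative to a string $a\in\{0,1\}^h$, an address wire is *right* if $a_j=\beta$ and *wrong* otherwise. We divide $X_h$ into 57 ordered groups. The first consists of top. Then come, for $i=8,7,\dots,1$ in turn, the seven groups of Table 2 from left to right. The *position* $p_a(x)$ of a wire is the number of its group. Its *rank* $\rho_a(x)$ is given in the table, and top has rank 25. Note that $\kappa_1$ is the only wire of position 57.

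Table 2. Groups of wires serving layer $i$.

| group | wrong gate | right gate | wrong column | right column | wrong row | right row | $\kappa_i$ |
|---|---|---|---|---|---|---|---|
| rank | $3i-2$ | $3i-1$ | $3i-2$ | $3i$ | $3i-2$ | $3i$ | 25 |

**Definition 3.** A *driver of order $h$* is a system in which the wires of $X_h$ are distinct nodes without outgoing arcs, and in which every run has the following properties for every $a\in\{0,1\}^h$.

- **(D1)** Each wire $x$ takes three consecutive labels as follows. The first is at least $201U_a$. The second lies between $(200+\rho_a(x))u_a$ and $(200+\rho_a(x)+\frac14)u_a$. The third is at most $\eta_a$. We call the two changes the *first drop* and the *second drop* of $x$.
- **(D2)** For $p=1,\dots,56$, there is a $200U_a$-calm moment at which exactly the wires of position at most $p$ have made their first drop.
- **(D3)** There is a $200u_a$-calm moment at which $\kappa_1$, and no other wire, has made its second drop.
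- **(D4)** Every step from the earliest first drop to the last second drop has gain greater than $100u_a$.

By (C), these four properties also hold in every run of an extension of the driver. The first drops let us write prescribed labels into an extension, whatever happened there before.

**Lemma 2.** *Extend a driver by new nodes with initial label $201U_0$, whose incoming arcs come from wires and new nodes. Fix $a$. Suppose that each new node $v$ is reachable from a wire, and let $p(v)$ be the least position of such a wire. Suppose also that every path to $v$ from a wire of position $p(v)$ has weight zero.*

*Then, just before the second drop of $\kappa_1$, each new node $v$ descends in the predecessor tree from a wire of position $p(v)$ and has the label of that wire.*

**Proof.** Call a label *high* if it is at least $201U_a$. For $p\le56$ let $\tau_p$ be the moment given by (D2). Let $\tau_{57}$ be the moment just before the second drop of $\kappa_1$. That drop has gain at most $226u_a$, so $\tau_{57}$ is also $200U_a$-calm. At $\tau_{57}$ every wire has made its first drop and none its second.

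Consider the nodes $v$ with $p(v)=p$. Each arc into such a node is of one of two kinds. Either its tail is a wire or new node of larger position, and then the tail is high until $\tau_p$ by (B). Or its tail has position $p$, and then the arc has weight zero. So if $v$ stops being high by time $\tau_p$, it acquires through its predecessors the second label of a wire of position $p$.

At $\tau_p$ no such node is still high. Otherwise a zero-weight arc would have gain at least $201U_a-226u_a>200U_a$.

Until $\tau_{57}$, all wires and new nodes have labels at least $201u_a$. An arc into a new node that is no longer high thus has gain less than $25u_a$, and by (D4) it is not chosen. Such a node is not dragged either, because the same applies to its new ancestors, and its wire does not change. Its label and predecessor therefore persist until $\tau_{57}$. □

### 4.2 The doubling stage.

We now extend a driver of order $h<H$ to one of order $h+1$. The new nodes form layers $1,\dots,8$ and have initial label $201U_0$. The old wires form layer 0. Arcs have weight zero unless stated otherwise.

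The plan for each $a\in\{0,1\}^h$ is as follows. The first drops select the arcs belonging to $a$. The second drop of $\kappa_1$ sends a wave through those arcs, which writes labels on a family of paths. These paths then produce the drops required for both $a0$ and $a1$.

*Lines.* A *line* $L$ is a path $L_0,L_1,\dots$ with $L_i$ in layer $i$.

- Each wire $x\in X_h$ serving layer $i$ has a *control line* $L_0=x,L_1,\dots,L_{i-1}$. The last node of the control line of $\kappa_{i+1}$ is denoted $y_i$, for $0\le i\le7$. Thus $y_0=\kappa_1$.
- Each $x\in X_{h+1}$ has an *output line* $L_0,\dots,L_8$. Here $L_0$ is the old wire top, and $L_8$ will be wire $x$ of the new driver.

Lines are disjoint outside layer 0.

*Heights.* For $a\in\{0,1\}^h$, Table 3 assigns a unit $\mu_i=\mu_i(a)$ to layer $i$ and a *height* $g_a(L_i)$ to each node of an output line. Nodes of control lines have height $e_i$, where $e_i=142$ for odd $i$ and $e_i=226$ for even $i$. Put $\mu_0=0$.

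Table 3. Units, and heights on the output line of $x\in X_{h+1}$. Take $b=0$ in layers 5–8 and $b=1$ in layers 1–4.

| layer | unit | height |
|---|---|---|
| 8, 4 | $U_{ab}$ | 201 |
| 7, 3 | $U_{ab}$ | $200-p_{ab}(x)$ |
| 6, 2 | $u_{ab}$ | $200+\rho_{ab}(x)$ |
| 5, 1 | $u_{ab}$ | 199 if $x=\kappa_1$, otherwise 198 |

The heights on a line $L$ depend on at most one bit of $a$. Choose an index $j(L)\le h$ such that they depend only on $a_{j(L)}$.

*Selectors.* Layer $i$ also contains three types of *selectors*. Each carries an assignment of bits to some of the indices $1,\dots,h$.

- There is a *row* for each assignment to the first $\lceil h/2\rceil$ indices.
- There is a *column* for each assignment to the last $\lceil h/2\rceil$ indices and each integer height $g$. The range is $142\le g\le199$ for odd $i$, and $201\le g\le226$ for even $i$.
- Each line node $L_i$ other than $y_i$ has two *gates*, one for each bit $\beta$ assigned to the index $j(L)$.

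A selector is *selected by $a$* if its assignment agrees with $a$. The remaining arcs into layer $i$ are these.

1. A selector of type $t$ that assigns $\beta$ to $j$ has an arc from the last node of the control line of $(i,t,j,\beta)$.
2. Every row has an arc from $y_{i-1}$.
3. For each $a$ and $g$, a *memory arc* joins the row selected by $a$ to the column of height $g$ selected by $a$. Its weight is $g\mu_i(a)-e_{i-1}\mu_{i-1}(a)$.
4. The gate of $L_i$ with bit $\beta$ has an arc to $L_i$. It has arcs from all columns of layer $i$ whose height is that of $L_i$ when $a_{j(L)}=\beta$.
5. For $i\le7$, node $y_i$ has arcs from all columns of layer $i$ of height $e_i$.

A row and a column together determine $a$, so there are no parallel arcs. There are $O(h)$ lines and $O(2^{h/2})$ selectors. The stage therefore has $O(2^{h/2})$ nodes and $O(2^h+h2^{h/2})=O(2^h)$ arcs.

### 4.3 Loading the lines.

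Fix $a\in\{0,1\}^h$ for this subsection and the next. A memory arc of $a$ in layer $i$ has weight between $\mu_i$ and $226\mu_i$. The memory arcs of later strings are lighter. Those of earlier strings have weight at least $10^4U_a$, and we call them *spent*.

By (2), $\eta_a\le\mu_1/4$. Hence a path $P$ from a wire to layer $i$ that has no spent arc satisfies
$$\eta_a+w(P)\le1809\mu_i\le u_a/4.\tag{3}$$

Lemma 2 applies to the stage. Top reaches only the output lines. A wire serving layer $i$ reaches earlier layers only along its own line. So the first wire to reach a line node is the wire at which its line starts. Within a layer, gate wires precede column wires, which precede row wires, which precede the carrier. So the first wires to reach a selector are among its own address wires from item 1. They are wrong wires unless the selector is selected. All the paths in question have weight zero.

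Give each new node the rank of the wire from which it descends in Lemma 2. In layer $i$:

- unselected selectors have rank $3i-2$;
- selected gates have rank $3i-1$;
- selected rows and columns have rank $3i$;
- line nodes have rank at least $3i+1$.

Call a line node *plain* if it is none of $y_0,\dots,y_7$. This includes all old wires except $\kappa_1$. At the moment of Lemma 2, only plain line nodes have children in the stage.

Call the selected selectors and the line nodes of layers $1,\dots,8$ *essential*. Each essential node of layer $i$ has a *supplier*:

- for the selected row, it is $y_{i-1}$;
- for a selected column, it is the selected row;
- for a selected gate or for $y_i$, it is the selected column with an arc to that node;
- for any other line node, it is its selected gate.

Every other arc into an essential node of layer $i$ comes from an unselected selector of layer $i$ or from a plain line node of layer $i-1$.

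**Lemma 3.** *There is a moment at which all old wires have labels at most $\eta_a$, all nodes of layer $i\ge1$ have labels at most $1809\mu_i$, and the following holds. Every essential node has its supplier as predecessor, and the connecting arc has gain zero. In particular, for some $0\le\delta\le\eta_a$,*
$$\ell(L_i)=\delta+g_a(L_i)\mu_i\quad\text{for every line node }L_i\text{ with }i\ge1.\tag{4}$$

**Proof.** Start at the second drop of $\kappa_1$, and let $\delta$ be its new label. Call an old wire or a new node *waiting* while it keeps the label it had just before this drop, and *done* afterwards. We consider the steps up to the first moment at which nothing is waiting.

We first show, by induction over these steps, that each has gain greater than $100u_a$ and that every done node has a label bounded as in (3). If a wire is waiting, the gain bound is (D4). Otherwise take a zero-weight path from a wire to a waiting node. It contains an arc from a done node to a waiting node, and that arc has gain greater than $200u_a$.

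By (A), the step changes no done label. If its head is new, its arc is not spent, and its tail is done, because gains between waiting nodes are less than $25u_a$. New nodes are dragged only along the zero-weight arcs of Lemma 2. Hence (3) bounds the labels of the nodes that become done, which completes the induction.

Call a waiting new node *ready* if it has an unspent arc from a done node. If the node has rank $\rho$, the gain of such an arc is within $u_a/4$ of $(200+\rho)u_a$. So a step with a new head takes a ready node of highest rank.

While an essential node is waiting, following suppliers backwards gives a ready node, so no moment is $200u_a$-calm. By (D3), all wires except $\kappa_1$ wait until every essential node is done.

We claim that *while an essential node $v$ of layer $i$ is waiting, so are all gates of earlier layers and all unselected selectors of layer $i$.* As long as the claim holds, the plain line nodes of layers before $i$ are waiting too, because they can be reached only from such gates and from wires other than $\kappa_1$.

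Let $z$, in layer $k\le i$, be the first node to violate the claim. It cannot have been dragged, since its ancestors in the stage are plain line nodes of earlier layers. So $z$ was ready. The plain line nodes of layer $k-1$ were waiting, so $y_{k-1}$ was done. Hence the chain of suppliers from $v$ back to $y_{k-1}$ contained a ready node.

- If $k<i$, that node has rank at least $3k$, while $z$ has rank at most $3k-1$.
- If $k=i$, that node has rank at least $3i-1$, while $z$ has rank $3i-2$.

Both cases contradict the choice of a ready node of highest rank, and the claim follows.

Consequently each essential node becomes done as the head of a step, at a time when its supplier is the only done node with an arc to it. Summing the weights of the memory arcs gives (4). □

### 4.4 Emitting twice as many drops.

**Lemma 4.** *The extended system, with the last nodes of the output lines as its wires, is a driver of order $h+1$.*

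**Proof.** Starting at the moment of Lemma 3, we describe four consecutive *periods*, indexed by $i=7,5,3,1$. Period $i$ begins in the following state.

> $(*_i)$ The nodes of layers $1,\dots,i+1$ have the labels and predecessors of Lemma 3. On each output line, every $L_k$ with $k>i+1$ has predecessor $L_{k-1}$ and the same label as $L_{i+1}$.

This holds initially for $i=7$. An output line is *finished* when the labels of $L_i,\dots,L_8$ have all changed in the period. The period ends when all output lines are finished. Write $\mu=\mu_i=\mu_{i+1}$. All labels in layers before $i$ are at most $\mu/4$.

We show by induction over the steps of the period that on each output line the nodes $L_i,\dots,L_8$ change in this order, once each, and all to the same label. Under the tree rule several may change in one step. For $i>1$ the new label is $\ell(L_{i-1})$, and each changed $L_k$ has predecessor $L_{k-1}$. For $i=1$ the new label is at most $\eta_a$.

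On an unfinished line, the line arc into the first unchanged node among $L_i,\dots,L_8$ has gain at least
$$\left(g_a(L_i)-\tfrac14\right)\mu\ \ge\ 142.75\,\mu.\tag{5}$$
By (A), the next step therefore leaves unchanged the layers before $i$, the selected row of layer $i$, the control line nodes of layer $i$, and the output nodes that have already changed.

*The nodes $L_k$ with $k>i$.* By (B), all selectors and control line nodes in layers after $i$ have labels at least $142\mu$. Consider an arc entering an unchanged output node $L_k$ with $k>i$, or entering a selected selector of layer $i+1$. Its head has label at most $227\mu$. Unless its tail is a changed output node, its gain is at most $85\mu$, so it is not chosen.

An unchanged $L_{i+1}$ descends from $y_i$ through selected selectors of layer $i+1$, so it is not dragged. Each later $L_k$ has predecessor $L_{k-1}$. Thus $L_k$ can change only by taking over the new label of $L_{k-1}$.

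*The node $L_i$.* A step that changes $L_i$ has as its head either $L_i$ or, under the tree rule, the gate or column from which $L_i$ descends. In each case the head has the same label as $L_i$.

If $i=1$, the head has a zero-weight arc from an old wire, so its new label is at most $\eta_a$.

If $i>1$, then by (B) and (4) every arc into a possible head, other than $(L_{i-1},L_i)$, has a tail of label at least $\delta+226\mu_{i-1}$. This exceeds $\ell(L_{i-1})$, so the chosen arc is $(L_{i-1},L_i)$.

This completes the induction. For $i>1$ it also gives $(*_{i-2})$ at the end of the period.

It remains to check Definition 3. The new wire $x$ takes the consecutive labels
$$\delta+201U_{a0},\quad \delta+(200+\rho_{a0}(x))u_{a0},\quad \delta+201U_{a1},\quad \delta+(200+\rho_{a1}(x))u_{a1},$$
followed by a label at most $\eta_a$. With (2), this gives (D1) for $a0$ and $a1$. Inequality (5) gives (D4).

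The step that changes $L_i$ in period $i$ has gain at most $(g_a(L_i)+\frac14)\mu<200\mu$. The moment before it is therefore $200\mu$-calm. By (5), every output line of greater height in layer $i$ is finished at that moment. Apply this to the first line of each height to change. Periods 7 and 3 then give (D2), and periods 5 and 1 give (D3).

Every string of length $h+1$ has the form $a0$ or $a1$, so the lemma follows. □

A driver of order 1 is obtained from the output lines alone. Let $a$ be the empty string, and take one output line for each $x\in X_1$. Start all of them at a common non-root node of initial label 0, and give $L_i$ the initial label $g_a(L_i)\mu_i$. The proof of Lemma 4 applies with $\delta=0$. There are no selectors or control lines to consider, and a node whose predecessor is still the root is never dragged.

Applying Lemma 4 repeatedly and summing the sizes of the stages, we obtain a driver of order $H$ with $O(2^{H/2})$ nodes and $O(2^H)$ arcs. Its weights have $O(2^H)$ bits. This leads to our main result.

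**Theorem 1.** *For all integers $2\le n_0\le m_0\le n_0^2$ there is an acyclic BSP instance without parallel arcs, with $n=\Theta(n_0)$ nodes, $m=\Theta(m_0)$ arcs, positive integer costs of $O(m)$ bits and $N_{\max}\le2$, such that the following hold however the remaining ties are broken.*

*(a) RLBSP makes $\Omega(nm)$ iterations and $\Omega(m^2)$ arc scans.*

*(b) The shortest path simplex method with Dantzig's rule for the cost $c^2$, started from the tree that is optimal for $c^1$, makes $\Omega(nm)$ pivots.*

**Proof.** Take a driver of order $H=\lceil\log_2m_0\rceil$. Add a set $Z$ of $2n_0$ nodes with initial label $201U_0$, each with zero-weight arcs from top and from $\kappa_1$.

Fix $a\in\{0,1\}^H$ and $z\in Z$. By Lemma 2, just before the second drop of $\kappa_1$, node $z$ has top as its predecessor and has the label of top. After that drop, arc $(\kappa_1,z)$ has gain greater than $200u_a$. By (D3), the label of $z$ must change before that of top does. So $z$ is the head of a step. Different strings $a$ give different steps, because the label of $z$ before the step lies between $225u_a$ and $226u_a$. Thus each node of $Z$ is the head of at least $2^H\ge m_0$ steps.

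Now add $m_0$ arcs of weight $201U_0$ from one half of $Z$ to the other. They never have positive gain and do not affect the runs. Apply Lemma 1. Both methods make at least $2n_0m_0$ iterations, and RLBSP scans each of the $m_0$ added arcs at least $m_0$ times. □

On these instances $N(m+n\log n)=O(nm+n^2\log n)$. The time bound in [6, Theorem 2] therefore fails whenever $m/(n\sqrt{\log n})\to\infty$. For $m=\Theta(n^2)$ it fails by a factor $\Omega(n)$.

## 5. Upper bounds.

### 5.1 The original rule.

The labels of RLBSP need not be the distances in its predecessor tree, so the pivot bound of [9] does not apply directly. However, they are tree distances whenever the gain reaches a new minimum. This is enough to use the idea of [9] that either progress is fast or many arcs are about to become useless.

**Lemma 5.** *In a block that extracts $k$ distinct nodes, each node is extracted $O(\min\{m,k^2\}\log n)$ times. If the second costs are integers of absolute value at most $C$, each node is also extracted only $O(k\log(nC))$ times.*

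**Proof.** Let $S$ be the set of extracted nodes. Let $\ell(v)\ge0$ be the difference between $d_v^2$ and its value at the end of the block. On tight arcs, let $w\ge0$ be the reduced second cost at the end of the block. Each iteration chooses a tight arc of greatest gain $\ell(v)-\ell(z)-w(z,v)$. As in any label-correcting method without negative cycles, the predecessor arcs always form a tree [12]. The final tree has zero weights.

Let $F$ be the set of arcs that are at some time in the block the predecessor arc of a node of $S$. Labels outside $S$ are constant, so each node of $S$ chooses an arc from outside $S$ at most once. Hence $|F|\le\min\{m,k(k+1)\}$.

Call an iteration a *record* if its gain is smaller than all earlier gains in the block. The first iteration is a record. Just before a record, every predecessor arc has gain zero. Otherwise its tail would have been lowered since the arc last had gain zero, and its gain would be at least that of an earlier iteration. So at this moment each label is the weight of its tree path.

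Let $E$ be the largest label at this moment, and let $f$ be the number of tree arcs of weight greater than $E/(2n)$. These arcs belong to $F$ and have weight at most $E$, and $1\le f\le k$. Deleting them splits the tree into $f+1$ parts, whose label ranges have total length at most $E/2$. So $[0,E]$ contains an open interval of length at least $E/(2f)$ with no label in it. The path in the final tree from $s$ to a node of label $E$ crosses this interval on a zero-weight arc. Hence the record has gain at least $E/(2f)$.

Every iteration has gain at least that of the latest record. Group the iterations by the integer $q$ for which $2^q\le E<2^{q+1}$ at that record, and let $f_q$ be the largest $f$ in the group. Within the group, labels are less than $2^{q+1}$ and gains are at least $2^q/(2f_q)$. So each node is extracted at most $4f_q$ times in the group.

The number $f_q$ is at most the number of arcs of $F$ with weight in $(2^q/(2n),\,2^{q+1})$. Each arc is counted for $O(\log n)$ values of $q$, which gives the first bound. For integer costs, $1\le E\le2nC$ and $f_q\le k$, which gives the second. □

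**Theorem 2.** *RLBSP makes $O(Nm\log n)$ iterations. Its running time is*
$$O\left(\min\{N\sqrt m,\ N_{\max}m\}\,(m+n\log n)\log n\right).$$
*If the second costs are integers of absolute value at most $C$, the running time is also $O(N(m+n\log n)\log(nC))$.*

**Proof.** Extracting every node once costs $O(m+n\log n)$ amortized time, including the storing of one path. Node $i$ takes part in $N_i-1$ blocks, so by Lemma 5 it is extracted $O(N_im\log n)$ times. This gives the iteration bound and the time bound involving $N_{\max}$.

The other two bounds follow from Lemma 5 because $\min\{m,k^2\}\le k\sqrt m$ and the values of $k$ sum to $N-n$. The initial tree can be found in $O(nm)$ time, which is within all the bounds. □

For $N=O(n)$, the worst-case number of iterations thus lies between $\Omega(nm)$ and $O(nm\log n)$. For $N_{\max}\le2$ and $m\ge n\log n$, the worst-case time lies between $\Omega(m^2)$ and $O(m^2\log n)$.

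### 5.2 A modified rule.

The published running time is recovered by using Dijkstra's order inside each block. Only the heap key has to change.

**Proposition 1.** *Suppose the costs are non-negative, and replace the second component $\bar c^2_{ij}$ in (1) by $d^2_i+c^2_{ij}$. Then the algorithm makes exactly $N-n$ iterations. Apart from storing and printing paths, it takes $O(N\log n+N_{\max}m)$ time.*

**Proof.** Within a block, each iteration takes the smallest improving second label offered along a tight arc. Since $c^2\ge0$, the offers it creates are no smaller. The second labels assigned in the block therefore form a non-decreasing sequence, and no node is extracted twice. Hence node $i$ is extracted $N_i-1$ times in total. Each extraction costs $O(\log n)$ amortized time plus time proportional to the degree of $i$. □

## 6. Conclusions.

When ratios tie, the ratio-labeling algorithm becomes a label-correcting method driven by Dantzig's rule. In the worst case it extracts a node between $\Omega(m)$ and $O(m\log n)$ times for a single extreme supported point. On the dense networks of Theorem 1 the original rule takes $\Omega(n^4)$ time, while the rule of Proposition 1 takes $O(n^2)$. The same networks determine the worst-case number of Dantzig pivots for shortest paths up to a logarithmic factor, at every density and even without cycles.

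Our instances are highly degenerate and have very large costs, so they do not conflict with the good performance on road networks and grids reported in [6].

Two questions remain open here. One is whether the logarithmic gap between $\Omega(nm)$ and $O(nm\log n)$ can be closed. The other is whether $\Omega(nm)$ iterations are possible with costs of about $m/n$ bits, which is the least that Lemma 5 allows when $N=O(n)$.
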